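# On the Probability of Missing a True Neighbor in Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

For finite-state Markov random fields on $\mathbb Z^d$, it is asked how unlikely a consistent estimator of the basic neighborhood can make the omission of a true neighbor. If the one-point conditional probabilities are known to be at least $e^{-L}$, the optimal exponent of this error is identified. Up to logarithmic factors it is of order $L^{-2}$, and of order $L^{-1}$ within the class of pair interactions. If no such bound is known, the exponent is zero for every field, even for the event that all true neighbors are omitted. The reason is that every Markov random field can be approximated, in relative entropy per site, by Markov random fields having no neighbors within a prescribed distance.

**Key Words:** Markov random field; Gibbs measure; model selection; underestimation; error exponent; relative entropy

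## 1. Introduction

The basic neighborhood $\Gamma_0$ of a Markov random field is the set of sites on which the conditional distribution at the origin, given all other sites, actually depends. Its estimation from a *single* realization, observed in a finite region $\Lambda_n$, is the spatial counterpart of estimating the order of a Markov chain.

Ji and Seymour [7] treated this problem for a finite list of candidate neighborhoods. Csiszár and Talata [2] obtained a strongly consistent estimator without such a list. Talata [16] introduced the optimal likelihood ratio (OLR) estimator, which runs in nearly linear time and errs with probability at most $4\exp(-\frac16\log^{5/2}|\Lambda_n|)$. It decides about each site separately, and it calculates its search radius from the sample. It therefore needs no information about $q_{\min}$, the smallest one-point conditional probability. Löcherbach and Orlandi [9] estimated the radius of variable neighborhoods, and bounded the probability of underestimating it under Dobrushin's condition.

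In order estimation the two kinds of error behave differently. Under consistency, the probability of overestimation cannot decay exponentially. The probability of underestimation can, and its optimal exponent is the relative entropy distance from the smaller models to the true one [3, 4, 1]. Neighborhoods, however, are only partially ordered: a model that omits a true neighbor may contain any number of false ones. This leads to two questions. *Can the probability of missing a true neighbor be exponentially small in the sample size? Is anything lost by not knowing $q_{\min}$?*

This paper shows that the two questions are linked. If it is known that $q_{\min}\ge e^{-L}$, one strongly consistent estimator attains the optimal exponent for every field and every neighbor (Theorem 1). For each fixed field and neighbor, as $L\to\infty$, this exponent is
$$L^{-2+o(1)}\ \text{ among all interactions},\qquad L^{-1+o(1)}\ \text{ among pair interactions}$$
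(Theorem 2, the main result). Without a bound on $q_{\min}$, every consistent estimator misses *all* true neighbors with probability $e^{-o(|\Lambda_n|)}$ (Theorem 3 and Corollary 1). This happens already for a binary first order Markov chain. No bound on the range, no mixing and no stationarity are assumed, and phase transition is allowed.

The mechanism is easiest to see in the Ising chain. With $t_i=x(i)+x(i+1)$, its energy is a multiple of $\sum_i t_i^2$, up to a constant. Subtract $\sum_iT_i^2$, where $T_i$ is a normalized linear combination of $t$'s at widely separated sites. The squares cancel, and only interactions between distant sites remain. We show that the coefficients can be chosen so that forcing the $T_i$ to be small costs very little entropy. The subtraction then hardly changes the field.

Several earlier ideas are related. The estimator is modeled on Hoeffding's universal test [6], the converse in Theorem 1 is the Stein-type argument of [3, 4, 1], and sieves are used as in [2, 16]. The instability of two-sided conditional distributions is known from bilateral determinism [11] and from erasure entropy [17]. Shah and Peters [15] proved a different impossibility result, on the uniform level of conditional independence tests. Santhanam and Wainwright [14] hide an edge inside a strongly coupled clique. There both models are specially designed, whereas here the true field is arbitrary and fixed. Jog and Loh [8] showed that omitting an edge keeps relative entropy bounded away from zero when its arguments are in the opposite order; see Remark 2.

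## 2. Markov Random Fields and the Main Results

Let $A$ be a finite set with $|A|\ge2$, and let $X=\{X(i):i\in\mathbb Z^d\}$ be a random field with values in $A$ and distribution $Q$. Write $\Delta_r=\{-r,\dots,r\}^d$, $\Theta_m=\{0,\dots,m-1\}^d$ and $(\tau_ix)(l)=x(l+i)$. Entropy and relative entropy are denoted by $H$ and $D$, and logarithms are natural.

The sample is $X_n=X(\Lambda_n)$. The nonempty finite regions $\Lambda_n$ are strictly increasing, and $|\Lambda_n\triangle(\Lambda_n+i)|=o(|\Lambda_n|)$ for every $i$.

**Definition 1.** *$Q$ is a* Markov random field *if, for some finite $\Gamma\not\ni0$, the conditional distribution of $X(i)$ given all other sites is strictly positive and is a function of $X(i+\Gamma)$, the same function for all $i$. The smallest such $\Gamma$ is the* basic neighborhood *$\Gamma_0(Q)$. The smallest of these conditional probabilities is $q_{\min}(Q)$.*

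Thus a site $j\neq0$ lies outside $\Gamma_0$ exactly when $X(0)$ and $X(j)$ are conditionally independent given the other sites.

A *potential* is a real function $U$ on $A^{\mathbb Z^d}$ that depends on finitely many sites. We write $Q\in\mathcal G(U)$ if the conditional distribution in each finite region, given the other sites, is proportional to $\exp\sum_iU(\tau_ix)$, the terms not involving the region being left out. Let $\omega(U)$ be the largest change in this sum caused by changing $x$ at one site. For $Q\in\mathcal G(U)$, both $\Gamma_0$ and $q_{\min}$ depend only on $U$, and
$$\omega(U)\le\log(1/q_{\min})\le\omega(U)+\log|A|.\tag{1}$$

For a set $J$ of nonzero sites, a region is *$J$-free* if no difference of two of its sites belongs to $J$. A potential is $J$-free if it is a finite sum of terms, each depending on a $J$-free region. In that case $\Gamma_0(U)\cap J=\emptyset$. A *pair potential* is a finite sum of terms depending on at most two sites each. In a $J$-free pair potential the terms have both properties.

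The following facts are standard; see [5, Chapters 2 and 15] and [13, Chapters 3 and 4].

**Lemma 1.**

(i) *The Markov random fields are exactly the members of the sets $\mathcal G(U)$.*

(ii) *The entropy per site $s(\mu)$ is upper semicontinuous on the compact set of stationary distributions. The maximum $P(U)=\max_\mu[s(\mu)+\mu(U)]$ is attained exactly by the stationary members of $\mathcal G(U)$.*

(iii) *For any sequence of regions as above,*
$$\log Q(x(\Lambda_n))=\sum_{i\in\Lambda_n}U(\tau_ix)-|\Lambda_n|P(U)+o(|\Lambda_n|),$$
*uniformly in $x$, in $Q\in\mathcal G(U)$, and in $U$ of bounded range and bounded supremum norm.*

For stationary $\mu$ put
$$h(\mu|U)=P(U)-s(\mu)-\mu(U)\ge0.$$
This is lower semicontinuous in $\mu$ and 2-Lipschitz in $U$ for the supremum norm. If $Q'$ is a stationary Markov random field and $Q\in\mathcal G(U)$, then Lemma 1, applied to both fields, gives
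$$D(Q'_{\Lambda_n}\|Q_{\Lambda_n})/|\Lambda_n|\to h(Q'|U).\tag{2}$$
We also denote this limit by $h(Q'|Q)$.

**Lemma 2.** *Let $Q,Q'$ be as in (2), and let $B_n$ be events determined by $X_n$. If $Q'(B_n)\to1$, then $\liminf_n|\Lambda_n|^{-1}\log Q(B_n)\ge-h(Q'|Q)$.*

*Proof.* By data processing, $D(Q'_{\Lambda_n}\|Q_{\Lambda_n})\ge-Q'(B_n)\log Q(B_n)-\log2$. Now use (2). □

For $\log|A|\le L\le\infty$, let $\mathcal M_L$ be the class of Markov random fields with $q_{\min}\ge e^{-L}$. Let $\mathcal P_L$ consist of its members that have a pair potential. Neither class restricts the range. For either class $\mathcal C$, define
$$E(Q,j,\mathcal C)=\inf\{h(Q'|Q):\ Q'\in\mathcal C\text{ stationary},\ j\notin\Gamma_0(Q')\}.$$
An estimator $\widehat\Gamma$ is *consistent on $\mathcal C$* if $Q\{\widehat\Gamma(X_n)=\Gamma_0(Q)\}\to1$ for each $Q\in\mathcal C$. It is *strongly consistent* if the equality holds for all large $n$ with probability 1.

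For a distribution $\pi$ on $A^{\Theta_m}$, tile the lattice with independent blocks of law $\pi$ and shift the result by a uniform element of $\Theta_m$. This gives a stationary field $\mu_\pi$ with $s(\mu_\pi)=m^{-d}H(\pi)$.

Let $\pi_{n,m}$ be the empirical distribution of the blocks of the sample in those cubes $mi+\Theta_m$, $i\in\mathbb Z^d$, that lie in $\Lambda_n$. For finite $L$, let $\mathcal K_r$ be the compact set of potentials $V$ that depend only on $\Delta_r$ and satisfy $|V|\le r$ and $q_{\min}(V)\ge e^{-L}$. If $\mathcal C=\mathcal P_L$, only pair potentials are included.

**Definition 2.** *Given sequences $\varepsilon_r$, $m_r$ and $n_r$, the* intersection estimator *is*
$$\widehat\Gamma_*(X_n)=\Delta_{2r}\cap\bigcap\big\{\Gamma_0(V):\ V\in\mathcal K_r,\ h(\mu_{\pi_{n,m_r}}|V)\le\varepsilon_r\big\},\qquad n_r\le n<n_{r+1}.$$

A site is thus retained only if every model that fits the sample needs it.

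**Theorem 1.** *Let $L<\infty$, and let $\mathcal C$ be $\mathcal M_L$ or $\mathcal P_L$.*

(i) *If $\widehat\Gamma$ is consistent on $\mathcal C$, then for all $Q\in\mathcal C$ and $j\in\Gamma_0(Q)$,*
$$\liminf_{n\to\infty}\frac1{|\Lambda_n|}\log Q\{j\notin\widehat\Gamma(X_n)\}\ge-E(Q,j,\mathcal C).$$

(ii) *The sequences in Definition 2 can be chosen, depending only on $\mathcal C$ and the sample regions, so that $\widehat\Gamma_*$ is strongly consistent on $\mathcal C$ and, for all $Q\in\mathcal C$ and $j\in\Gamma_0(Q)$,*
$$\lim_{n\to\infty}\frac1{|\Lambda_n|}\log Q\{j\notin\widehat\Gamma_*(X_n)\}=-E(Q,j,\mathcal C)<0.$$

*Proof.* See Section 3. □

**Theorem 2.** *For every Markov random field $Q$ and every $j\in\Gamma_0(Q)$ there are constants $c,C>0$ such that, for all large $L$,*
$$\frac c{L^2}\le E(Q,j,\mathcal M_L)\le\frac{C\log^2L}{L^2}.$$
*If $Q$ has a pair potential, then also*
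$$\frac cL\le E(Q,j,\mathcal P_L)\le\frac{C\log L}L.$$

*Proof.* The lower bounds are proved in Section 4 and the upper bounds in Section 5. □

**Theorem 3.** *For every Markov random field $Q$, every $R$ and every $\varepsilon>0$, there is a stationary Markov random field $Q'$ with*
$$\Gamma_0(Q')\cap\Delta_R=\emptyset\qquad\text{and}\qquad h(Q'|Q)<\varepsilon.$$
*If $Q$ has a pair potential, then $Q'$ can be chosen to have one.*

*Proof.* See Section 5. □

**Corollary 1.** *Let $\mathcal C$ be $\mathcal M_\infty$ or $\mathcal P_\infty$, and let $\widehat\Gamma$ be consistent on $\mathcal C$. Then for every $Q\in\mathcal C$,*
$$Q\{\widehat\Gamma(X_n)\cap\Gamma_0(Q)=\emptyset\}=e^{-o(|\Lambda_n|)}.$$

*Proof.* Take $Q'$ from Theorem 3 with $\Delta_R\supseteq\Gamma_0(Q)$. The $Q'$-probability of the event tends to 1. Apply Lemma 2 and let $\varepsilon\to0$. □

**Remark 1.** Theorem 2 determines the powers of $L$, but we have not determined whether the logarithmic factors are necessary. The tolerances $\varepsilon_r$ come from a compactness argument. Unlike the OLR estimator, $\widehat\Gamma_*$ is not proposed as a practical algorithm.

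**Remark 2.** The order of the arguments in Theorem 3 is essential. If $Q$ is stationary and $j\in\Gamma_0(Q)$, then $h(Q|Q')$ is bounded away from zero over all Markov random fields $Q'$ with $j\notin\Gamma_0(Q')$. This is a per-site form of [8, Theorem 1], and it is verified at the end of Section 4.

## 3. The Optimal Exponent

*Proof of Theorem 1.* For (i), apply Lemma 2 to $B_n=\{j\notin\widehat\Gamma(X_n)\}$ and to each $Q'$ in the definition of $E$.

For (ii), write $E(U,j)$ for $E(Q,j,\mathcal C)$ when $Q\in\mathcal G(U)$. It is 2-Lipschitz in $U$. It is finite because the uniform i.i.d. field belongs to $\mathcal C$. For $j\in\Gamma_0(U)$ it is positive, by Theorem 2 and monotonicity in $L$.

We claim that there is $\varepsilon_r\in(0,1/r)$ such that, for all $U,V\in\mathcal K_r$, all nonzero $j\in\Delta_{2r}\setminus\Gamma_0(V)$ and all stationary $\mu$,
$$h(\mu|V)\le\varepsilon_r\quad\Longrightarrow\quad h(\mu|U)\ge E(U,j)-1/r.\tag{3}$$
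Otherwise, take counterexamples with tolerances tending to zero, and pass to a subsequence along which $j$ is fixed and $U,V,\mu$ converge. In the limit $j\notin\Gamma_0(V)$, since the one-point conditional probabilities are continuous in $V$. Lower semicontinuity gives $h(\mu|V)=0$ and $h(\mu|U)\le E(U,j)-1/r$. Then $\mu\in\mathcal G(V)\subseteq\mathcal C$, contradicting the definition of $E$.

Next fix $m$ and $\pi$. At most $\exp\{|\Lambda_n|(s(\mu_\pi)+o(1))\}$ samples have $\pi_{n,m}=\pi$. Each of them satisfies
$$\Big||\Lambda_n|^{-1}\sum_{i\in\Lambda_n}U(\tau_ix)-\mu_\pi(U)\Big|\le \frac{4dr^2}m+o(1),\qquad U\in\mathcal K_r,$$
because the two averages agree over those positions $i$ for which $i+\Delta_r$ lies inside one tile. The number of possible values of $\pi_{n,m}$ is polynomial in $|\Lambda_n|$.

By Lemma 1(iii), we can therefore choose first $m_r$ and then $n_r>n_{r-1}$ so that
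$$Q\{h(\mu_{\pi_{n,m_r}}|U)\ge\lambda\}\le\exp\{-|\Lambda_n|(\lambda-\varepsilon_r/2)\}\tag{4}$$
for all $n\ge n_r$, $U\in\mathcal K_r$, $Q\in\mathcal G(U)$ and real $\lambda$. We also require $n_r\ge4/\varepsilon_r^2$.

Let $Q\in\mathcal C$. It has a potential $U$ that belongs to $\mathcal K_r$ for all large $r$. Let $n_r\le n<n_{r+1}$.

If $\widehat\Gamma_*(X_n)\not\subseteq\Gamma_0(Q)$, then $h(\mu_{\pi_{n,m_r}}|U)>\varepsilon_r$. By (4) and $|\Lambda_n|\ge n$, this has probability at most $e^{-\sqrt n}$.

If $j\in\Gamma_0(Q)$ is omitted, then some $V$ with $j\notin\Gamma_0(V)$ fits the sample. By (3) and (4), this has probability at most $\exp\{-|\Lambda_n|(E(U,j)-2/r)\}$.

Both bounds are summable in $n$, which gives strong consistency. The second bound and part (i) give the limit. □

## 4. Lower Bounds on the Exponent

We first consider finitely many *cells* $z_1,\dots,z_M\in A^2$. Recall that for distributions $\rho,p$ on a finite set and any function $f$,
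$$\log\mathbb E_pe^f\ge\mathbb E_\rho f-D(\rho\|p).\tag{5}$$

**Lemma 3.** *Let $p_0$ be a positive distribution on $A^2$ whose two coordinates have mutual information $I>0$. Let $p=p_0^M$ and $L\ge1$. Suppose that $\nu$ is a positive distribution on $(A^2)^M$ such that*

(a) *the two coordinates of each cell are conditionally independent given the other cells;*

(b) *changing one coordinate changes $\log\nu$ by at most $L$.*

*Then*
$$D(p\|\nu)\ge MI\qquad\text{and}\qquad D(\nu\|p)\ge cM/L^2.$$
*If moreover $\log\nu$ is a sum of functions of at most two cells each, then $D(\nu\|p)\ge cM/L$. Here $c>0$ depends only on $p_0$.*

*Proof.* All constants below depend only on $p_0$. Let $\bar p$ be the product of the $2M$ one-coordinate marginals of $p$. By (a), when the other cells are fixed, $\log\nu$ is a sum of a function of the first coordinate of $z_i$ and a function of the second. Replacing $p$ by $\bar p$ one cell at a time therefore leaves the mean of $\log\nu$ unchanged. Hence
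$$D(p\|\nu)=-H(p)-\mathbb E_{\bar p}\log\nu\ge H(\bar p)-H(p)=MI.$$

Put $F=\log(\nu/p)+D(p\|\nu)$ and $\psi(\beta)=\log\mathbb E_pe^{\beta F}$. Then $\mathbb E_pF=0$ and
$$\mathbb E_\nu F\ge\psi(1)=D(p\|\nu)\ge MI.$$
By (5),
$$D(\nu\|p)\ge\beta\psi(1)-\psi(\beta),\qquad\beta\ge0.\tag{6}$$
Changing one cell changes $F$ by at most $K=2L+\log(1/\min p_0)$. The bounded differences inequality [10] gives $\psi(\beta)\le\beta^2MK^2/8$. Taking $\beta=4I/K^2$ in (6) yields $D(\nu\|p)\ge2MI^2/K^2$.

Now suppose that $\log\nu$ is a sum of functions of at most two cells. Let the coordinates of $\phi$ form an orthonormal basis of the mean zero functions in $L^2(p_0)$, and put $\zeta_i=\phi(z_i)$. Then
$$F=\langle\eta,\zeta\rangle+\langle\zeta,W\zeta\rangle$$
for a vector $\eta$ and a symmetric matrix $W$ with zero diagonal blocks.

With the other cells fixed, the standard deviation of $F$ as a function of $z_i$ is
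$$|\eta_i+2(W\zeta)_i|\le K.\tag{7}$$
Averaging gives $|\eta_i|\le K$, so $|(W\zeta)_i|\le K$ for all configurations. A nonzero function with mean zero takes a positive value, so by compactness $\max_z\langle y,\phi(z)\rangle\ge c|y|_1$ for all vectors $y$. Maximizing cell by cell shows that each row of $W$ has $\ell_1$-norm at most $CK$. By symmetry, the operator norm satisfies $\|W\|\le CK$.

Let $S=|\eta|^2+\|W\|_{\rm F}^2$, with the Frobenius norm. We claim that for a small constant $c_0$,
$$\beta^2S/16\le\psi(\beta)\le C_1\beta^2S,\qquad0\le\beta\le\beta_0=c_0/K\le1,\tag{8}$$
where $C_1\ge1$. For a set $B$ of cells, let $W_B$ be the submatrix of $W$ with rows in $B$ and columns outside $B$.

The upper bound is the decoupling proof of the Hanson–Wright inequality [12]. Let $b=\max|\phi|$, and let $G,G'$ be independent standard Gaussian vectors. By Hoeffding's lemma,
$$\mathbb E_pe^{\langle y,\zeta\rangle}\le e^{b^2|y|^2/2}=\mathbb Ee^{b\langle y,G\rangle}.$$
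The form $\langle\zeta,W\zeta\rangle$ is the average of $4\langle\zeta_B,W_B\zeta_{B^c}\rangle$ over all $B$. Jensen's inequality and two applications of the last display give
$$\mathbb E_pe^{2\beta\langle\zeta,W\zeta\rangle}\le\max_B\mathbb Ee^{8b^2\beta\langle G,W_BG'\rangle}=\max_B\det(\mathrm{Id}-64b^4\beta^2W_B^\top W_B)^{-1/2}\le e^{C\beta^2\|W\|_{\rm F}^2}$$
for $\beta\le\beta_0$. Also $\mathbb E_pe^{2\beta\langle\eta,\zeta\rangle}\le e^{2b^2\beta^2|\eta|^2}$. The Cauchy–Schwarz inequality now gives the upper bound in (8).

For the lower bound, let $\gamma=\eta_B+2W_B\zeta_{B^c}$. The average of $\mathbb E_p|\gamma|^2$ over $B$ is $|\eta|^2/2+\|W\|_{\rm F}^2$, so we may fix $B$ with $\mathbb E_p|\gamma|^2\ge S/2$. Averaging (7) over the cells in $B$ shows that $|\gamma_i|\le K$. Hence for $\beta\le\beta_0$,
$$\rho=p\prod_{i\in B}\Big(1+\frac\beta2\langle\gamma_i,\zeta_i\rangle\Big)$$
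is a probability distribution.

Under $\rho$ the cells outside $B$ keep their law. Given these cells, the $\zeta_i$, $i\in B$, are independent with means $\beta\gamma_i/2$. Computing the mean of $F$, and bounding relative entropy by $\chi^2$-divergence in each cell, we get
$$\mathbb E_\rho F\ge\Big(\frac\beta2-\frac{\beta^2}4\|W\|\Big)\mathbb E_p|\gamma|^2,\qquad D(\rho\|p)\le\frac{\beta^2}4\mathbb E_p|\gamma|^2.$$
When $\beta\|W\|\le1/2$, inequality (5) gives the lower bound in (8).

Finally, let $\beta_1=\beta_0/(32C_1)$. By (8), the convexity of $\psi$, and $\psi(0)=0$,
$$\psi(\beta_1)\le\frac{\beta_1}2\cdot\frac{\psi(\beta_0)}{\beta_0}\le\frac{\beta_1}2\psi(1).$$
Then (6) gives $D(\nu\|p)\ge\beta_1MI/2\ge cM/L$. □

*Proof of the lower bounds in Theorem 2.* Let $Q\in\mathcal G(U)$, let $\Gamma_0(Q)\subseteq\Delta_r$, and put $\Psi=\Delta_{2r}\setminus\{0,j\}$. Since $j\in\Gamma_0(Q)$, there is a block $g\in A^\Psi$ given which the law $p_0$ of $(X(0),X(j))$ has mutual information $I>0$.

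There is $\delta>0$ such that every stationary $\mu$ with $h(\mu|U)\le\delta$ has $\mu(g)\ge\delta$. Otherwise a limit of counterexamples would be a member of $\mathcal G(U)$ giving $g$ probability zero.

Let $Q'$ be one of the fields in the definition of $E$. If $h(Q'|U)>\delta$, there is nothing to prove, so assume $Q'(g)\ge\delta$.

Consider the sites $i$ of the sieve $(4r+1)\mathbb Z^d$ for which $i+\Delta_{2r}$ and all $Q'$-neighbors of $i$ and $i+j$ lie in $\Lambda_n$. Call the pair $\{i,i+j\}$ *active* if $g$ appears on $i+\Psi$. The cubes $i+\Delta_{2r}$ are disjoint, so activity does not depend on the values at any of these pairs.

Condition on the set of active pairs and on the values at all other sites of $\Lambda_n$. If there are $M$ active pairs, their conditional law under $Q$ is $p_0^M$. Their conditional law $\nu$ under $Q'$ satisfies (a) because $j\notin\Gamma_0(Q')$, and it satisfies (b) by (1). If $Q'\in\mathcal P_L$, it also satisfies the additional hypothesis of Lemma 3. By the chain rule and the stationarity of $Q'$,
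$$D(Q'_{\Lambda_n}\|Q_{\Lambda_n})\ge\mathbb E_{Q'}D(\nu\|p_0^M),\qquad\mathbb E_{Q'}M=\frac{Q'(g)+o(1)}{(4r+1)^d}|\Lambda_n|.$$
Lemma 3 and (2) give both lower bounds. □

With the roles of the two fields exchanged, the same conditioning and the bound $D(p\|\nu)\ge MI$ give $h(Q|Q')\ge Q(g)I/(4r+1)^d$ for stationary $Q$. This proves Remark 2.

## 5. Removing a Neighbor

The first lemma replaces a sum of squares by a function in which no variable is multiplied by itself. The bound on its derivatives will control $q_{\min}$.

**Lemma 4.** *Let $w_m$ be finitely many real numbers with $\sum|w_m|\le2$ and $\sigma^2=\sum w_m^2\in(0,1/2]$. There is a function $u$ of variables $y_m\in[-1,1]$, affine in each variable, such that*
$$-\Big(\sum_mw_my_m\Big)^2\le u(y)-\sum_mw_m^2y_m^2\le\sigma^4\tag{9}$$
*and*
$$|\partial u/\partial y_m|\le12\,\sigma\sqrt{\log(2/\sigma)}\,|w_m|.$$
*There is also a quadratic polynomial, affine in each variable, that satisfies (9) and $|\partial u/\partial y_m|\le4|w_m|$.*

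*Proof.* The quadratic polynomial is $-\sum_{m\ne m'}w_mw_{m'}y_my_{m'}$.

For the first assertion, let $\xi_m$ be independent random signs with means $y_m$. Put $Z=\sum w_m\xi_m$ and $\lambda^2=32\sigma^2\log(2/\sigma)\ge32\sigma^2$. Define
$$u(y)=\sigma^2-\mathbb E\min(Z^2,\lambda^2).$$
This is affine in each $y_m$. Since $z\mapsto\min(z^2,\lambda^2)$ is $2\lambda$-Lipschitz, $|\partial u/\partial y_m|\le2\lambda|w_m|$. Moreover,
$$u(y)-\sum_mw_m^2y_m^2=\operatorname{Var}Z-\mathbb E\min(Z^2,\lambda^2).\tag{10}$$
The right side is at least $-(\mathbb EZ)^2$, which is the lower bound in (9).

If $|\mathbb EZ|\le\lambda/2$, then $|Z|\le2$ and Hoeffding's inequality show that (10) is at most
$$4\Pr\{|Z-\mathbb EZ|\ge\lambda/2\}\le8e^{-\lambda^2/(8\sigma^2)}\le\sigma^4.$$
If $|\mathbb EZ|>\lambda/2$, Chebyshev's inequality gives $|Z|\ge\lambda/4$ with probability at least $1/2$. Then $\mathbb E\min(Z^2,\lambda^2)\ge\lambda^2/32\ge\operatorname{Var}Z$, and (10) is at most zero. □

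The next lemma finds weights for which the square on the left of (9) can be made small at little cost in entropy. We do not force a moving average to take a prescribed value. We only force it to repeat its values at a large distance. The pigeonhole principle suffices for this, which is why no mixing assumption is needed.

**Lemma 5.** *Let $U,t_1,\dots,t_\kappa$ be potentials with $|t_\alpha|\le1$. Let $v=(b,0,\dots,0)$, where $b\ge1$ is an integer. For every integer $k\ge4$ there are finitely many weights $w_m$ and a stationary $\mu$ such that*
$$\sum_m|w_m|\le2,\qquad\frac1k\le\sum_mw_m^2\le\frac2k,$$
*and, with $T_\alpha=\sum_mw_m\,t_\alpha\circ\tau_{mv}$,*
$$h(\mu|U)\le\frac{4\kappa\log(3k)}k,\qquad\sum_\alpha\mu(T_\alpha^2)\le\frac{17\kappa}{k^2}.$$

*Proof.* The Fourier coefficients of the function $(1-k|\theta|)_+$ on $[-\frac12,\frac12]$ are nonnegative. Their sum is 1, and the sum of their squares is $2/(3k)$. Let $a_m$ be these coefficients for $|m|\le m_0$, and zero otherwise. Choose $m_0$ so that the discarded mass is at most $1/k$ and $\sum a_m^2\ge1/(2k)$. Then $\hat a(\theta)=\sum a_me^{2\pi\mathrm im\theta}$ has modulus at most 1 everywhere, and at most $1/k$ for $1/k\le|\theta|\le1/2$.

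For an integer $\ell>\max(2m_0,k)$, put $w_m=a_m-a_{m-\ell}$. These weights satisfy the stated bounds, and
$$T_\alpha=Y_\alpha-Y_\alpha\circ\tau_{\ell v},\qquad\text{where }\ Y_\alpha=\sum_ma_m\,t_\alpha\circ\tau_{mv}.$$
Let $N=b\ell$. Below, $o(1)$ refers to $\ell\to\infty$. The functions $Y_\alpha$ do not depend on $\ell$.

For a block $x\in A^{\Theta_N}$ with periodic extension $\tilde x$, define its *profile*
$$y(x)=\big(Y_\alpha(\tau_i\tilde x):\ i\in\Theta_N,\ \alpha\le\kappa\big).$$
Use the norm $|y|^2=N^{-d}\sum_{i,\alpha}y_{i,\alpha}^2$. The profile is the image of the vector $(t_\alpha(\tau_i\tilde x))$, of norm at most $\sqrt\kappa$, under a symmetric convolution operator. The eigenvalues of this operator are $\hat a(l/\ell)$, $0\le l<\ell$, each repeated $\kappa N^d/\ell$ times. At most $2\ell/k+1\le3\ell/k$ values of $l$ give an eigenvalue of modulus greater than $1/k$.

All profiles therefore lie within $\sqrt\kappa/k$ of a ball of radius $\sqrt\kappa$ in a subspace of dimension at most $3\kappa N^d/k$. By the usual volume bound, this ball has a $(\sqrt\kappa/k)$-net with at most $(3k)^{3\kappa N^d/k}$ points. So $A^{\Theta_N}$ splits into at most this many classes, within each of which
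$$|y(x)-y(x')|\le4\sqrt\kappa/k.\tag{11}$$

Give the block $x$ the mass $\exp\sum_{i\in\Theta_N}U(\tau_i\tilde x)$. By Lemma 1(iii), the total mass is $\exp\{N^d(P(U)+o(1))\}$. Let $\pi$ be the normalized restriction of this measure to a class of largest mass. The logarithm of the mass of that class is
$$H(\pi)+\mathbb E_\pi\sum_{i\in\Theta_N}U(\tau_i\tilde x)\ge N^d\Big(P(U)-\frac{3\kappa\log(3k)}k-o(1)\Big).\tag{12}$$

Take $\mu=\mu_\pi$. Under $\mu$ the origin occupies a uniform position $i$ in a tile $x$. The site $\ell v=(N,0,\dots,0)$ occupies the same position in the next tile $x'$. Unless $i$ is within a fixed distance of the boundary of $\Theta_N$, which has probability $o(1)$, the value of $U$ is $U(\tau_i\tilde x)$ and the value of $T_\alpha$ is $y(x)_{i,\alpha}-y(x')_{i,\alpha}$. Since $U$ is bounded and $|T_\alpha|\le2$, (12) and (11) give
$$h(\mu|U)\le\frac{3\kappa\log(3k)}k+o(1),\qquad\sum_\alpha\mu(T_\alpha^2)\le\frac{16\kappa}{k^2}+o(1).$$
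It remains to take $\ell$ large. □

**Proposition 1.** *Let $J$ be a finite set of nonzero sites, let $U$ be a $J$-free potential, and let $J'=J\cup\{j\}$ with $j\ne0$. There is a constant $C$ such that for every integer $k\ge4$ some $J'$-free potential $V$ satisfies*
$$\omega(V)\le C\sqrt{k\log k}\qquad\text{and}\qquad h(Q'|U)\le\frac{C\log k}k\ \text{ for all stationary }Q'\in\mathcal G(V).$$
*If $U$ is a $J$-free pair potential, there is also a $J'$-free pair potential $V$ satisfying the second bound and $\omega(V)\le Ck$.*

*Proof.* Color the sites alternately with two colors along each line $i+\mathbb Zj$. This splits every $J$-free region into two $J'$-free parts. A function on the region is a finite sum of products $2fg$, where $f$ depends on one part and $g$ on the other. Since $2fg=(f+g)^2-f^2-g^2$, we obtain
$$U=U_0+\sum_{\alpha=1}^\kappa t_\alpha^2,$$
with $U_0$ and all $t_\alpha$ being $J'$-free. By splitting each square into equal smaller squares, we may assume $|t_\alpha|\le1$. In the pair case, split two-site regions into single sites instead. Then $U_0$ and the $t_\alpha$ are sums of one-site functions.

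Choose $r$ so that $\Delta_r$ contains $J'$ and all regions occurring in the $t_\alpha$. Let $v=(3r+1,0,\dots,0)$. Take $w_m$ and $\mu$ from Lemma 5, and $\sigma$ and $u$ from Lemma 4. In the pair case use the quadratic $u$. Define
$$V=U_0+\sigma^{-2}\sum_{\alpha=1}^\kappa u\big((t_\alpha\circ\tau_{mv})_m\big).$$

Because $u$ is affine in each variable, $V-U_0$ is a linear combination of products of functions $t_\alpha\circ\tau_{mv}$ with *distinct* $m$. The factors are $J'$-free. They depend on the cubes $mv+\Delta_r$, which are at distance greater than $r$ from each other. Hence $V$ is $J'$-free. In the pair case each product has two factors, so $V$ is a $J'$-free pair potential.

Changing one site changes $t_\alpha\circ\tau_l$ for at most $|\Delta_r|$ values of $l$, each time by at most 2. In $\sum_iV\circ\tau_i$, the function $t_\alpha\circ\tau_l$ occurs exactly once as the $m$'th argument of $u$, for each $m$. Therefore
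$$\omega(V)\le\omega(U_0)+2\kappa|\Delta_r|\,\sigma^{-2}\sum_m\sup|\partial u/\partial y_m|.$$
Since $\sigma^2\ge1/k$, Lemma 4 gives the stated bounds on $\omega(V)$.

For every stationary $\rho$ we have $\rho\big(\sum_mw_m^2\,t_\alpha^2\circ\tau_{mv}\big)=\sigma^2\rho(t_\alpha^2)$. Thus (9) implies
$$-\sigma^{-2}\sum_\alpha\rho(T_\alpha^2)\le\rho(V)-\rho(U)\le\kappa\sigma^2.$$
Let $Q'\in\mathcal G(V)$ be stationary. We use the upper inequality for $Q'$, then the fact that $Q'$ maximizes $s(\rho)+\rho(V)$, and then the lower inequality for $\mu$:
$$\begin{aligned}h(Q'|U)&\le P(U)-s(Q')-Q'(V)+\kappa\sigma^2\\&\le P(U)-s(\mu)-\mu(V)+\kappa\sigma^2\\&\le h(\mu|U)+\sigma^{-2}\sum_\alpha\mu(T_\alpha^2)+\kappa\sigma^2\\&\le\kappa\,\frac{4\log(3k)+19}k.\qquad\square\end{aligned}$$

*Proof of the upper bounds in Theorem 2.* Apply Proposition 1 with $J=\emptyset$ to a potential of $Q$. Take $k=\lfloor c'L^2/\log L\rfloor$ in the general case and $k=\lfloor c'L\rfloor$ in the pair case. If $c'>0$ is small and $L$ is large, then $\omega(V)+\log|A|\le L$. By (1), any stationary $Q'\in\mathcal G(V)$ belongs to $\mathcal M_L$, respectively $\mathcal P_L$. It satisfies $j\notin\Gamma_0(Q')$ and $h(Q'|Q)\le C(\log k)/k$, which gives the claimed bounds. □

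*Proof of Theorem 3.* Fix a potential $U$ of $Q$. For a potential $V$ put
$$\delta(V)=\sup\{h(Q'|U):\ Q'\in\mathcal G(V)\text{ stationary}\}.$$
We show, by induction on the size of the finite set $J$, that there is a $J$-free $V$ with $\delta(V)<\varepsilon$. For $J=\emptyset$ take $V=U$.

Given such a $V$ and a further site $j$, apply Proposition 1 to $V$. It gives $(J\cup\{j\})$-free potentials $V_k$ such that $h(Q_k|V)\to0$ for any choice of stationary $Q_k\in\mathcal G(V_k)$. By lower semicontinuity, every limit point $Q'$ of the $Q_k$ belongs to $\mathcal G(V)$. Along the corresponding subsequence,
$$h(Q_k|U)=h(Q_k|V)+P(U)-P(V)+Q_k(V-U)\ \to\ h(Q'|U)\le\delta(V).$$
Hence $\delta(V_k)<\varepsilon$ for large $k$, which completes the induction. In the pair case every step can be made with pair potentials.

Finally, take $J=\Delta_R\setminus\{0\}$ and any stationary $Q'\in\mathcal G(V)$. □

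## References

[1] CHAMBAZ, A. (2006). Testing the order of a model. *Ann. Statist.* **34** 1166–1203.

[2] CSISZÁR, I. and TALATA, ZS. (2006). Consistent estimation of the basic neighborhood of Markov random fields. *Ann. Statist.* **34** 123–145.

[3] FINESSO, L., LIU, C.-C. and NARAYAN, P. (1996). The optimal error exponent for Markov order estimation. *IEEE Trans. Inform. Theory* **42** 1488–1497.

[4] GASSIAT, E. and BOUCHERON, S. (2003). Optimal error exponents in hidden Markov models order estimation. *IEEE Trans. Inform. Theory* **49** 964–980.

[5] GEORGII, H.O. (1988). *Gibbs Measures and Phase Transitions.* de Gruyter, Berlin.

[6] HOEFFDING, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* **36** 369–401.

[7] JI, C. and SEYMOUR, L. (1996). A consistent model selection procedure for Markov random fields based on penalized pseudolikelihood. *Ann. Appl. Probab.* **6** 423–443.

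[8] JOG, V. and LOH, P.-L. (2015). On model misspecification and KL separation for Gaussian graphical models. arXiv:1501.02320.

[9] LÖCHERBACH, E. and ORLANDI, E. (2011). Neighborhood radius estimation for variable-neighborhood random fields. *Stochastic Process. Appl.* **121** 2151–2185.

[10] MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989* 148–188. Cambridge University Press, Cambridge.

[11] ORNSTEIN, D.S. and WEISS, B. (1975). Every transformation is bilaterally deterministic. *Israel J. Math.* **21** 154–158.

[12] RUDELSON, M. and VERSHYNIN, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

[13] RUELLE, D. (1978). *Thermodynamic Formalism.* Addison-Wesley, Reading, MA.

[14] SANTHANAM, N.P. and WAINWRIGHT, M.J. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inform. Theory* **58** 4117–4134.

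[15] SHAH, R.D. and PETERS, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48** 1514–1538.

[16] TALATA, ZS. (2014). On estimation of basic neighborhood of Markov random fields. In *JSM Proceedings.* American Statistical Association, Alexandria, VA.

[17] VERDÚ, S. and WEISSMAN, T. (2008). The information lost in erasures. *IEEE Trans. Inform. Theory* **54** 5030–5058.
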